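# The Price of Picking the Winner

Claude

*Autonomous unpublished manuscript*

### Exact Selection Capacity of Greedy Prompt Search

**Abstract.** Iterative prompt search scores a few edits on a validation set, keeps the best, and repeats. Information-theoretic ledgers charge $\log M$ nats for a round with $M$ candidates. That charge is tight when a round may report an arbitrary function of the data. We show that it is too high when the round reports the winner, and we identify the exact price. It is a constant $c_M<\log M$, equal to half the squared error that an optimal $M$-point quantizer removes from a standard Gaussian vector. In particular, an accept/reject decision costs $1/\pi$ nats instead of $\log 2$. These prices add under full adaptivity. If the number of rounds $R$ tends to infinity with $\log R=o(\log k)$, the worst-case optimism of a score reported on $k$ examples is $(1+o(1))\sqrt{Rc_M/(2k)}$. The upper bound requires no added noise and allows the scored examples to be chosen adaptively. It holds for every data distribution and store size, provided the compared losses lie on a grid of $k^{o(1)}$ levels. The proof combines a localized form of maximal leakage, which composes on convex cells, with an anticoncentration argument showing that near-ties are too rare to help.

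## 1 Introduction

Propose an edit to a prompt, keep it if the validation error drops, and repeat. Each decision passes one bit from the validation set into the prompt. Standard accounting therefore charges $\log2$ nats per decision, and certifies the final score as if its prompt had won a contest among $2^R$ independent competitors. Yet each of those bits answered the same narrow kind of question: which of two averages is smaller?

**A running example.** Li and Long (2026) study 64 prompt recipes, built from four templates, four retrieval rules and four layouts. For losses in $[0,1]$, their transfer principle bounds the expected optimism of a score on $k$ examples by $\sqrt{\kappa/(2k)}$, where $\kappa$ is the pipeline's *selection capacity*. Their calculus enters $\log M$ in a ledger for every menu of size $M$. Exhaustive search and three rounds of coordinate search thus receive the same bill, $\log 64=3\log4$. They prove that the transfer principle is sharp, but their witness uses a single enormous menu. This leaves a question about the ledger itself:

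> *What does a round really cost when all it does is pick the best-scoring candidate?*

Analyzing one round in isolation cannot answer this. After the first round, the examples are no longer independent given the log, and later menus can exploit the dependence. For unrestricted rounds the effect is real: $R$ rounds together can achieve more than $R$ times the squared optimism of one.

**Convexity in place of counting.** The scores consistent with a sequence of winners form a convex set. If the scores are Gaussian, conditioning on a convex set leaves them at least as concentrated as before, so no round is more informative than the best possible first round. Real scores are sums of discrete losses. A few adaptive comparisons can locate such a score exactly, and at that resolution Gaussian approximation fails. Our main technical step shows that this failure gives the pipeline no advantage to leading order.

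**Main results.**

1. **An exact price.** A greedy round on $M$ candidates costs $c_M<\log M$, with $c_2=1/\pi$ (Proposition 3.3). The sum of these prices replaces the ledger total, in expectation and with probability exponentially close to one in the number of rounds (Theorem 4.2).
2. **A matching pipeline.** For every long sequence of bounded menu sizes, some greedy pipeline attains the new bound, including its constant (Theorem 4.3).
3. **Consequences for search design.** Asymptotically, accept/reject search needs $\pi\log2\approx2.18$ times fewer examples than the ledger prescribes. In the running example, the worst three-round search overfits strictly less than exhaustive search over independent equal-risk recipes (Section 5).

## 2 Related work

**Adaptive data analysis.** The charge $\log M$ arises from description length (Dwork et al., 2015; Blum and Hardt, 2015), mutual information (Russo and Zou, 2016), and maximal leakage (Esposito et al., 2021). Li and Long (2026) extend it to pipelines that also choose their scored examples, and we adopt their setting. To our knowledge, $\log M$ was the best available charge for noiseless adaptive menus. Wang et al. (2016) use a direct recursion for Gaussian queries answered with added noise, which does not cover noiseless selection.

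**Attacks on reused test sets.** Blum and Hardt (2015) and Feldman et al. (2019) obtain optimism of order $\sqrt{R/k}$ by aggregating random queries. A recent preprint (arXiv:2612.18423) studies overfitting from accept/reject feedback alone. The order of growth is therefore known. What we determine is whether greedy rounds can use the capacity they are charged for. Our attack stops working on examples whose vote is settled, an idea from boost-by-majority (Freund, 1995).

**Convexity and Gaussian comparison.** Polyhedral selection events underlie selective inference (Lee et al., 2016). We combine them with the convex-order inequality of Hargé (2004). A related Gaussian comparison appears in privacy (Gopi et al., 2022). Martingales of conditional means are used by Girish et al. (2023) to analyze communication protocols. The factor $2/\pi$ is familiar from one-bit estimation (Kipnis and Duchi, 2022), where each bit describes a fresh observation. Our potential function is a penalized version of the sum introduced by Shtarkov (1987).

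**Discrete sums.** We use the Gaussian approximation theorem of Zaitsev (1987). Lemma D.1 adapts the anticoncentration method of Halász (1977), in the form developed by Ferber et al. (2022).

## 3 Greedy pipelines and their price

### 3.1 Candidates and rounds

The store $S=(Z_1,\dots,Z_n)$ is i.i.d. from $P$. A prompt is identified with its loss function $\ell$. For an index set $I\subset[n]$ of size $k$, the selected score and the risk are
$$\widehat L_S(\ell,I)=\frac1k\sum_{i\in I}\ell(Z_i),\qquad L(\ell)=\mathbb E\,\ell(Z_1).$$

**Definition 3.1 (Greedy pipeline).** A *candidate* of resolution $D$ consists of a loss $\ell$ with values in $\{0,1/D,\dots,1\}$, a set $I$ of $k$ indices, and a handicap $b\in\mathbb R$. A *greedy round* takes a menu of candidates and reveals only which one minimizes $\widehat L_S(\ell,I)+b$. Ties go to the smallest index.

A *greedy pipeline* runs $R$ such rounds, of sizes $M_1,\dots,M_R\in\{2,\dots,M\}$. Each menu may depend arbitrarily on $P$, the earlier winners, and a seed independent of $S$. The seed and the winners form the transcript $T$. It determines a final loss $\ell_T$ with values in $[0,1]$ and a set $I_T$ of $k$ indices. We write
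$$\mathrm{gap}=L(\ell_T)-\widehat L_S(\ell_T,I_T).$$

Classification error has $D=1$. The final prompt need not have appeared on any menu. Handicaps express thresholds and minimum-improvement rules.

Handicaps also cover the Gibbs selector SCAR of Li and Long (2026), without a gate. Take $b_j=-(\log\Pi_j+G_j)/\lambda$ with independent standard Gumbel variables $G_j$. The winner then has probability proportional to $\Pi_je^{-\lambda\widehat L_S(\ell_j,I_j)}$.

### 3.2 The price of a menu

**Definition 3.2 (Greedy capacity).** For $X\sim\mathcal N(0,I_m)$, let
$$c_m=\sup_{v_1,\dots,v_m\in\mathbb R^m}\ \mathbb E\max_{j\le m}\Bigl(\langle v_j,X\rangle-\tfrac12\|v_j\|^2\Bigr),\qquad \kappa^\star=\sum_{r=1}^Rc_{M_r}.$$

Equivalently, $2c_m=\mathbb E\|X\|^2-\inf_v\mathbb E\min_j\|X-v_j\|^2$. Increasing the dimension of $X$ does not change $c_m$, because $m$ vectors span at most $m$ dimensions. Repeating a vector shows that $c_m$ is nondecreasing in $m$.

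**Proposition 3.3 (Size of the price).** *Let $a_m$ be the expected maximum of $m$ independent standard normals. Let $\varphi$ and $\Phi$ be the normal density and distribution function. For every $m\ge2$,*
$$\frac{m}{2(m-1)}\,a_m^2\ \le\ c_m\ \le\ \frac12\Bigl(m\,\varphi\bigl(\Phi^{-1}(1/m)\bigr)\Bigr)^2\ <\ \log m .$$
*In particular, $c_2=1/\pi$ and $c_m=\log m-\frac12\log\log m+O(1)$.*

It follows that $R/\pi\le\kappa^\star\le R\log M$.

## 4 The greedy transfer principle

We first treat Gaussian scores, where the bound needs no asymptotics, and then pass to a real store.

### 4.1 Composition for Gaussian scores

A *convex tree* starts from $\mathbb R^N$. In round $r$ it partitions each current cell into at most $M_r$ convex cells.

**Lemma 4.1 (Prices add on convex cells).** *Let $X\sim\mathcal N(0,I_N)$, and let $T$ be the leaf of a convex tree that contains $X$. Attach to each leaf $t$ a vector $u_t$ with $\|u_t\|\le1$.*

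1. *$\mathbb E\langle u_T,X\rangle\le\sqrt{2\kappa^\star}$.*
2. *For every $\varepsilon>0$ there is $c_0=c_0(M,\varepsilon)>0$ such that*
$$\mathbb P\bigl(\langle u_T,X\rangle\ge(1+\varepsilon)\sqrt{2\kappa^\star}\bigr)\le e^{-c_0R}.$$

*Proof idea.* Maximal leakage sums, over transcripts, the largest probability that any input gives to each. We maximize only over shifts $\theta$ of the Gaussian mean, with a penalty $e^{-\|\theta\|^2/(2\eta)}$. On a convex cell this objective is strongly log-concave. Splitting the cell then multiplies the sum by at most $1+\eta c_{M_r}+O(\eta^2)$, whatever happened before (Appendix C).

### 4.2 Certificates on a real store

**Theorem 4.2 (Greedy transfer).** *For every $M$ and $\varepsilon>0$ there are positive constants $\alpha,c,C,k_0$ with the following property. If $k\ge k_0$ and $RD\le k^\alpha$, then for every $P$, every $n\ge k$, and every greedy pipeline:*

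1. **Expected gap.** $\ \mathbb E\,\mathrm{gap}\le(1+\varepsilon)\sqrt{\kappa^\star/(2k)}$.
2. **Realized gap.** $\ \mathbb P\bigl(\mathrm{gap}\ge(1+\varepsilon)\sqrt{\kappa^\star/(2k)}\bigr)\le Ce^{-cR}$.

Part 1 includes every fixed number of rounds.

*Proof idea.* Comparisons decided by a clear margin can be answered by a Gaussian copy of the scores. Comparisons that effectively involve few examples can be answered by an independent ghost store.

The difficult case is a near-tie between candidates that differ on many examples. There we record the exact score difference, and treat all later comparisons modulo the recorded differences. A near-tie is cheap to describe but very unlikely, so with high probability the whole record fits in $\delta R$ nats for an arbitrarily small $\delta$. The real pipeline is then dominated by about $e^{\delta R}$ Gaussian pipelines. The exponential tail in Lemma 4.1 absorbs this factor (Appendix D).

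### 4.3 Why the price cannot be lowered

**Theorem 4.3 (The price is attained).** *For every $M$ and $\varepsilon>0$ there is a resolution $D$, equal to $1$ when $M=2$, with the following property. Let $R\to\infty$ with $R=o(k)$. Eventually, for all menu sizes $M_r\le M$ and every $n\ge k$, there are a law $P$ and a greedy pipeline of resolution $D$ with*
$$\mathbb E\,\mathrm{gap}\ge(1-\varepsilon)\sqrt{\kappa^\star/(2k)} .$$

Each round of the witness implements a nearly optimal quantizer on fresh coordinates of the examples. The winners drive a random walk for each example, stopped at $\pm1$. Stopping makes the final rounding to a binary loss nearly free (Appendix E).

Letting $\varepsilon\to0$ in the two theorems gives the following.

**Corollary 4.4 (A comparison costs $1/\pi$ nats).** *Let $R\to\infty$ with $\log R=o(\log k)$. Over all laws and all pipelines that make $R$ pairwise comparisons of 0–1 scores,*
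$$\sup\mathbb E\,\mathrm{gap}=(1+o(1))\sqrt{\frac{R}{2\pi k}},$$
*uniformly in $n\ge k$.*

## 5 Rebudgeting the ledger

Proposition 3.3 gives the following entries, in nats.

| menu size | greedy price | ledger charge |
|---|---|---|
| 2 | $1/\pi\approx0.318$ | 0.693 |
| 3 | between 0.537 and 0.595 | 1.099 |
| 4 | between 0.706 and 0.808 | 1.386 |
| 64 | between 2.79 and 3.16 | 4.159 |

**Coordinate search is cheaper.** In the running example, the ledger bounds the expected gap of both search strategies by about $1.44/\sqrt k$. Exhaustive search over 64 recipes with independent fair losses has expected gap asymptotic to $a_{64}/(2\sqrt k)\approx1.17/\sqrt k$. By Theorem 4.2, every three-round search with four 0–1 candidates per round has expected gap at most $1.11/\sqrt k$ for large $k$.

**The discount depends on greediness.** Take the winner among $M^R$ independent prompts and release its index one base-$M$ digit at a time. This is an $R$-round pipeline with $M$ outcomes per round. By Theorem 4.3(ii) of Li and Long (2026), it attains the charge $R\log M$ when $\log k=o(R)$ and $R=o(k)$. No argument that only counts outcomes can therefore prove Theorem 4.2.

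## 6 Discussion

**What a log should record.** Two rounds with equally many outcomes can have different prices. To claim the greedy price, a log must show that only the winner's identity reached later rounds. A pipeline whose editor also reads the scores or the misclassified examples falls outside Definition 3.1.

**Limitations.** The constants $k_0$ and $1/\alpha$ produced by the proof are very large. Theorem 4.2 identifies the asymptotic price, and does not give a numerical certificate at, say, $k=64$. For $M\ge3$ the price is determined by a variational formula, which we bracket but do not evaluate.

**Open directions.** The lower bound holds for all growing $R=o(k)$, and we expect the upper bound to hold there too. We also expect the loss grid to be unnecessary. Remark D.3 removes it for SCAR rounds, but noiseless comparisons of arbitrary real losses remain open. Finally, is the regular simplex always an optimal quantizer, so that the lower bound in Proposition 3.3 is an equality?

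# Appendix

**Organization.** Appendix A states the three published results we use beyond textbook probability. Appendix B bounds the price, and Appendix C treats Gaussian scores. Appendix D passes to a real store, and Appendix E constructs the matching pipeline.

## A Preliminaries

Write $\gamma$ for the standard Gaussian measure on $\mathbb R^N$.

**Lemma A.1 (Prékopa, 1973).** *If $K$ is convex, then $\theta\mapsto\gamma(K-\theta)$ is log-concave.*

**Lemma A.2 (Hargé, 2004, Theorem 1.1).** *Let $X\sim\gamma$, and let $Y$ have a log-concave density with respect to $\gamma$. Then $\mathbb EF(Y-\mathbb EY)\le\mathbb EF(X)$ for every convex $F:\mathbb R^N\to\mathbb R$.*

**Lemma A.3 (Zaitsev, 1987, Theorem 1.1).** *There is an absolute constant $C_0$ with the following property. Let $Y$ be a sum of independent random vectors in $\mathbb R^d$, each almost surely within distance $\tau$ of its mean. Let $Y'$ be Gaussian with the mean and covariance of $Y$. For every Borel set $A$ and every $w>0$,*
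$$\mathbb P(Y\in A)\le\mathbb P\bigl(\operatorname{dist}(Y',A)\le w\bigr)+C_0d^3\exp\Bigl(-\frac{w}{C_0d^3\tau}\Bigr).$$

The original has a smaller power of $d$. What matters here is that the error depends on neither the number of summands nor their covariance.

## B The price of a menu

*Proof of Proposition 3.3.*

*Step 1 (lower bound).* Take the simplex $v_j=s(e_j-\mathbf 1/m)$ with $s>0$. The objective in Definition 3.2 equals $sa_m-s^2(m-1)/(2m)$. Maximizing over $s$ gives the lower bound.

*Step 2 (one cell at a time).* Fix $v_1,\dots,v_m$. Let $A_j$ be the event that $j$ is the first index attaining the maximum, and put $p_j=\mathbb P(A_j)$ and $I(p)=\varphi(\Phi^{-1}(p))$. A halfspace maximizes the integral of a linear function among sets of given measure, so $\|\mathbb E X\mathbf 1_{A_j}\|\le I(p_j)$. Therefore
$$\mathbb E\,\mathbf 1_{A_j}\bigl(\langle v_j,X\rangle-\tfrac12\|v_j\|^2\bigr)\le\tfrac12\psi(p_j),\qquad\psi(p)=I(p)^2/p,\quad\psi(0)=0 .$$

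*Step 3 (equal cells maximize the bound).* Since $II''=-1$,
$$\psi''(p)=\frac2p\Bigl(\bigl(I(p)/p-I'(p)\bigr)^2-1\Bigr).$$
If $p=\mathbb P(N>t)$ for a standard normal $N$, then $I(p)/p-I'(p)=\mathbb E[N-t\mid N>t]$. This mean excess increases with $p$, equals $\sqrt{2/\pi}<1$ at $p=1/2$, and diverges as $p\to1$. So $\psi$ is concave on $[0,p_*]$ and convex on $[p_*,1]$ for some $p_*>1/2$.

We have $\psi(1/2)=1/\pi$ and $\psi'(1/2)=-2/\pi$, so the tangent at $1/2$ vanishes at $1$. By concavity, the tangent at $1/m$ is nonnegative at $1$, where $\psi(1)=0$. It therefore dominates $\psi$ on $[0,p_*]$ and at $1$, and hence everywhere. Summing gives $\sum_j\psi(p_j)\le m\psi(1/m)$, which is the upper bound.

*Step 4 (comparison with $\log m$).* Let $t=\Phi^{-1}(1-1/m)$ and $s=mI(1/m)=\mathbb E[N\mid N>t]$. Jensen's inequality gives
$$e^{s^2}<\mathbb E[e^{sN}\mid N>t]\le me^{s^2/2},$$
so $s^2/2<\log m$. At $m=2$, both bounds equal $1/\pi$. The standard expansions $t^2=2\log m-\log\log m+O(1)$ and $s,a_m=t+O(1/t)$ give the last claim. ∎

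## C Composition for Gaussian scores

*Proof of Lemma 4.1.* Discard cells of measure zero. For vectors $v_1,\dots,v_m$, write
$$Q_v(x)=\max_j\bigl(\langle v_j,x\rangle-\tfrac12\|v_j\|^2\bigr).$$
This function is convex.

**Part 1.** Let $\bar X_r$ be the conditional mean of $X$ after $r$ rounds. Condition on a cell after round $r-1$, and let $v_j$ be the value of $\bar X_r-\bar X_{r-1}$ on its $j$th child. With $J$ the child containing $X$, Lemma A.2 gives, conditionally on the cell,
$$\tfrac12\mathbb E\|v_J\|^2=\mathbb E\bigl[\langle v_J,X-\bar X_{r-1}\rangle-\tfrac12\|v_J\|^2\bigr]\le\mathbb EQ_v(X-\bar X_{r-1})\le c_{M_r}.$$
Martingale increments are orthogonal, so $\mathbb E\|\bar X_R\|^2\le2\kappa^\star$. Hence $\mathbb E\langle u_T,X\rangle=\mathbb E\langle u_T,\bar X_R\rangle\le\sqrt{2\kappa^\star}$.

**Part 2.** For $0<\eta\le1/8$ and a cell $K$, define
$$W(K)=\max_\theta\ \gamma(K-\theta)\,e^{-\|\theta\|^2/(2\eta)} .$$
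At the root, $W(\mathbb R^N)=1$.

*Step 1 (splitting a cell).* Let $K$ have children $K_1,\dots,K_m$. Let $\theta_0$ attain $W(K)$, and let $\theta_j=\theta_0+\eta v_j$ attain $W(K_j)$. By Lemma A.1, the logarithm of the objective for $K$ is $1/\eta$-strongly concave. Its value at $\theta_j$ is therefore at most $\log W(K)-\eta\|v_j\|^2/2$, and
$$W(K_j)\le W(K)\,e^{-\eta\|v_j\|^2/2}\,\frac{\gamma(K_j-\theta_j)}{\gamma(K-\theta_j)} .$$
Let $Y$ have law $\mathcal N(\theta_0,I)$ conditioned on $K$. The last ratio equals
$$\frac{\mathbb E\,\mathbf 1_{K_j}(Y)\,e^{\eta\langle v_j,Y-\mathbb EY\rangle}}{\mathbb E\,e^{\eta\langle v_j,Y-\mathbb EY\rangle}},$$
and this denominator is at least $1$ by Jensen's inequality. Summing over $j$ and applying Lemma A.2,
$$\sum_jW(K_j)\le W(K)\,\mathbb Ee^{\eta Q_v(Y-\mathbb EY)}\le W(K)\,\mathbb Ee^{\eta Q_v(X)} .$$

*Step 2 (a bound uniform in $v$).* Let $\rho$ be the norm of the projection of $X$ onto the span of the $v_j$, and let $a=\min_j\|v_j\|$. Then
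$$-a\rho-a^2/2\le Q_v(X)\le\rho^2-a^2/4 .$$
If $a^2\ge8M$, then $\mathbb Ee^{\eta Q_v}\le(1-2\eta)^{-M/2}e^{-2\eta M}\le1$. Otherwise $|Q_v|\le\rho^2+8M$, and $e^y\le1+y+y^2e^{|y|}$ gives
$$\mathbb Ee^{\eta Q_v}\le1+\eta c_m+C_M\eta^2$$
for a constant $C_M$ depending only on $M$. Induction over the rounds yields
$$\sum_tW(K_t)\le\exp(\eta\kappa^\star+C_M\eta^2R).$$

*Step 3 (the tail).* For $x,\beta>0$,
$$\mathbb P(X\in K_t,\ \langle u_t,X\rangle\ge x)\le e^{-\beta x+\beta^2/2}\,\gamma(K_t-\beta u_t)\le e^{-\beta x+\beta^2(1+1/\eta)/2}\,W(K_t).$$
Take $\beta=\eta x/(1+\eta)$ and sum over leaves:
$$\mathbb P(\langle u_T,X\rangle\ge x)\le\exp\Bigl(\eta\kappa^\star+C_M\eta^2R-\frac{\eta x^2}{2(1+\eta)}\Bigr).$$
For $x=(1+\varepsilon)\sqrt{2\kappa^\star}$ and $\eta\le\varepsilon$, the exponent is at most $-\eta\varepsilon\kappa^\star+C_M\eta^2R$. Since $\kappa^\star\ge R/\pi$, a sufficiently small $\eta$ proves the claim. ∎

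## D From Gaussian scores to a real store

In this appendix $Z_1,\dots,Z_n$ are independent. A *statistic* is a tuple $f=(f_1,\dots,f_n)$ of real functions taking finitely many values, evaluated as $f(S)=\sum_if_i(Z_i)$. For a linear space $V$ of statistics, define
$$\operatorname{mass}(f)=\sum_i\min_{y}\mathbb P\bigl(f_i(Z_i)\ne y\bigr),\qquad\operatorname{mass}(f\mid V)=\inf_{v\in V}\operatorname{mass}(f-v).$$
The mass is the expected number of terms that depart from their most likely value. It is unchanged when $f$ is multiplied by a nonzero scalar.

### D.1 Many exact coincidences are unlikely

**Lemma D.1.** *Let $f^1,\dots,f^N$ be statistics with integer terms in $[-D,D]$. Suppose that every nontrivial real linear combination of them has mass at least $\mu\ge(16ND)^4$. Then for all $y_1,\dots,y_N$,*
$$\mathbb P\bigl(f^a(S)=y_a\text{ for all }a\bigr)\le\mu^{-N/4}.$$

*Proof.* Generate each $Z_i$ by drawing two independent copies $Z_i^+,Z_i^-$ and choosing one with a fair sign $\epsilon_i$. Put
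$$\Delta_i=\bigl(f_i^a(Z_i^+)-f_i^a(Z_i^-)\bigr)_{a\le N}\in\{-2D,\dots,2D\}^N .$$

*Step 1 (many disjoint bases).* Let $U$ be a proper subspace of $\mathbb R^N$. Applying the hypothesis to a nonzero vector orthogonal to $U$ gives $\sum_i\mathbb P(\Delta_i\notin U)\ge\mu$. By Chernoff's bound, at least $\mu/2$ of the $\Delta_i$ lie outside $U$, except with probability $e^{-\mu/8}$.

Vectors in $\{-2D,\dots,2D\}^N$ span at most $(4D+1)^{N^2}\le e^{\mu/16}$ different subspaces. So the conclusion holds for all the proper ones at once, except with probability $e^{-\mu/16}$. On that event, we can greedily extract $q=2\lfloor\mu/(4N)\rfloor$ disjoint bases of $\mathbb R^N$ from the $\Delta_i$.

*Step 2 (Fourier inversion).* Condition on pairs for which such bases $\mathcal B_1,\dots,\mathcal B_q$ exist. By Fourier inversion and Hölder's inequality, every atom of $\sum_i\epsilon_i\Delta_i$ has probability at most
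$$\prod_{l=1}^q\Bigl(\int_{[0,1]^N}\prod_{i\in\mathcal B_l}\cos^q\bigl(2\pi\langle\theta,\Delta_i\rangle\bigr)\,d\theta\Bigr)^{1/q}=\Bigl(2^{-q}\tbinom q{q/2}\Bigr)^N\le q^{-N/2}.$$
The equality holds because a nonsingular integer matrix preserves the uniform measure on the torus. The total probability is at most $(4N/\mu)^{N/2}+e^{-\mu/16}\le\mu^{-N/4}$. ∎

### D.2 The reduction

**Proposition D.2.** *For every $M$ and $\varepsilon>0$ there are $\alpha,c,C,k_0>0$ such that the following holds when $k\ge k_0$ and $RD\le k^\alpha$.*

*Consider a deterministic tree of depth $R$. Each node in round $r$ branches to $\arg\min_{j\le M_r}\{f^j(S)+b_j\}$, where the statistics $f^j$ have terms in $\{0,\dots,D\}$ and the $b_j$ are real. Attach to each leaf $t$ a sum $g^t(S)=\sum_ig_i^t(Z_i)$ with at most $k$ nonzero terms, each centered and confined to an interval of length $1$. Then the leaf $T$ reached by $S$ satisfies*
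$$\mathbb P\bigl(g^T(S)\ge(1+\varepsilon)\sqrt{k\kappa^\star/2}\bigr)\le Ce^{-cR}.$$

*Proof.* Let $h\ge4$ be an integer, to be chosen in Step 5. With $C_1$ a large absolute constant, set
$$H=h(h+2),\qquad B=(C_1RMD)^6,\qquad\mu_l=B^{2^l}\quad(0\le l\le H).$$

*Step 1 (recording near-ties).* Follow the real run while maintaining a linear space $V$, initially $\{0\}$. For each pair $j<j'$ on the current menu, let $f=f^j-f^{j'}$.

- The *margin* of the pair is $|f(S)+b_j-b_{j'}|$.
- Its *level* is the largest $l\le H$ with $\operatorname{mass}(f\mid V)\ge\mu_l$, or $-1$ if there is none.
- It is a *near-tie* if its level $l$ is at least $h$ and its margin is at most $\mu_{l-h}$.

If the round contains a near-tie, take the first one, record the value $f(S)$, and add $f$ to $V$ for later rounds. The recorded statistics are linearly independent, and their recorded values determine $v(S)$ for every $v\in V$.

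Let $N_l$ be the number of records at level $l$. Fix a path through the tree, together with the choice of which pair, if any, is recorded in each round. There are at most $M^{3R}$ such choices. Each determines the recorded statistics, their levels and their handicaps.

Every nontrivial combination of the statistics recorded at level $l$ has mass at least $\mu_l$, as one sees by considering its last nonzero coefficient. Each of these statistics must take one of at most $3\mu_{l-h}$ integer values. By Lemma D.1, the fixed choice occurs with probability at most
$$\bigl(3\mu_{l-h}\,\mu_l^{-1/4}\bigr)^{N_l}\le\mu_l^{-N_l/8}.$$
Put $\Lambda=3\log M+1$. A union bound over the choices shows that, except with probability $e^{-R}$,
$$N_l\log\mu_l\le8\Lambda R\qquad\text{for all }l. \tag{1}$$

*Step 2 (short advice).* For $s\in\{0,\,h+2,\,\dots,\,(h-1)(h+2)\}$, call a pair *light* if its level is below $s$, *heavy* if its level is at least $s+h+2$, and *intermediate* otherwise. The $h$ intermediate ranges are disjoint. So for some $s$, at most $M^2R/h$ rounds of the run contain an intermediate pair. Choose the smallest such $s$.

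A round is *free* if it has no record and no intermediate pair. In a free round, every heavy pair has margin greater than $\mu_{s+2}=\mu_s^4$. The *advice* of the run consists of:

- the number $s$;
- for each level, the list of records, giving the round, the pair, the winner of that round, and the position of $f(S)$ among its allowed integer values;
- in order, the winners of the other rounds that are not free, padded to length $\lfloor M^2R/h\rfloor$.

A record at level $l$ has at most $3RM^3\mu_{l-h}\le\mu_{l-h}^2-1$ descriptions. Under (1), there are consequently at most $\exp(16\Lambda2^{-h}R)$ lists for each level. The advice thus belongs to a fixed set of size at most
$$he^{\delta_hR},\qquad\delta_h=16\Lambda H2^{-h}+\frac{M^2\log M}{h}. \tag{2}$$
Note that $\delta_h\to0$ as $h\to\infty$.

*Step 3 (a Gaussian pipeline for each advice).* Let $X$ be a Gaussian vector with one coordinate $X(f^j)$ for every candidate in the tree and one coordinate $X(g^t)$ for every leaf. Give it the same means and covariances as the real sums. Let $S'$ be an independent store.

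Fix an advice $a$. We walk down the tree using only $a$, $S'$ and $X$. The advice and the path so far determine $V$, a declared value for each $v\in V$, and the classification of all current pairs. In rounds that are not free, follow the advice. If the advice runs out or is incompatible with the path, choose candidate $1$ from then on.

In a free round, for each light pair with difference $f$, fix $v\in V$ with $\operatorname{mass}(f-v)<\mu_s$. This choice depends only on $a$ and the path. Decide the comparison, with its handicaps and tie rule, as if $f(S)$ were
$$(f-v)(S')+(\text{declared value of }v). \tag{3}$$
Call a candidate *eligible* if it wins all its light comparisons. Move to the eligible candidate that minimizes $X(f^j)+b_j$, or to candidate $1$ if none is eligible. Any two eligible candidates form a heavy pair.

Write $X$ as an affine image of a standard Gaussian vector. Given $S'$, this walk is a convex tree with at most $M_r$ children in round $r$. Each $X(g^t)$ is centered with variance at most $k/4$. By Lemma 4.1, the leaf $T_a$ reached by the walk satisfies
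$$\mathbb P\bigl(X(g^{T_a})\ge(1+\varepsilon/2)\sqrt{k\kappa^\star/2}\bigr)\le e^{-c_0R}, \tag{4}$$
where $c_0=c_0(M,\varepsilon/2)$ does not depend on $h$.

*Step 4 (comparing one leaf).* Fix an advice $a$ and a leaf $t$ that occur together in some real run. Let $E_{a,t}$ be the event that the real run produces them. The leaf designates a winner in each round.

Let $\mathcal L$ be the set of stores for which, under rule (3), the designated winner is eligible in every free round. On $E_{a,t}$ the declared values are correct, so $S\in\mathcal L$. Moreover, on $E_{a,t}$ the designated winner of each free round beats its heavy rivals by more than $\mu_s^4$.

We now separate these two requirements. Membership in $\mathcal L$ depends on at most $RM$ residuals $f-v$, each of mass below $\mu_s$. Let $O_i$ be the set of $z$ at which the $i$th term of some residual differs from its most likely value. Then $\sum_i\mathbb P(Z_i\in O_i)\le RM\mu_s$. From independent stores $S'$ and $S''$, form
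$$Z_i=\begin{cases}Z_i'&\text{if }Z_i'\in O_i\text{ or }Z_i''\in O_i,\\ Z_i''&\text{otherwise.}\end{cases}$$
The case distinction is symmetric in $Z_i'$ and $Z_i''$, so $S$ has the correct law. Every residual takes the same value on $S$ as on $S'$. Hence $S\in\mathcal L$ exactly when $S'\in\mathcal L$.

The number of indices in the first case is a sum of independent indicators with mean at most $2RM\mu_s$. It exceeds $\mu_s^2$ with probability at most $\exp(4RM\mu_s-\mu_s^2)\le e^{-B}$. Outside that event, replacing $S$ by $S''$ changes $g^t$ by at most $\mu_s^2$. On $E_{a,t}$, it also leaves each designated winner of a free round ahead of its heavy rivals by more than $\mu_s^4-2D\mu_s^2>B$.

Apply Lemma A.3 to these heavy differences and $g^t$, all evaluated on $S''$. Here $d\le RM$, and we take $\tau=2D\sqrt d$ and $w=B$. For large $C_1$, the resulting error plus $e^{-B}$ is at most $e^{-3RM}$.

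Let $\mathcal H$ be the event that, under $X$, the designated winner of every free round strictly beats its heavy rivals. Since $S'$ and $S''$ are independent and $\mu_s^2+B\le2\mu_H$, we obtain, for every $y$,
$$\mathbb P\bigl(E_{a,t},\,g^t(S)\ge y\bigr)\le\mathbb P(S'\in\mathcal L)\ \mathbb P\bigl(\mathcal H,\,X(g^t)\ge y-2\mu_H\bigr)+e^{-3RM}.$$
If $S'\in\mathcal L$ and $\mathcal H$ holds, the walk of Step 3 reaches $t$. Therefore
$$\mathbb P\bigl(E_{a,t},\,g^t(S)\ge y\bigr)\le\mathbb P\bigl(T_a=t,\,X(g^t)\ge y-2\mu_H\bigr)+e^{-3RM}. \tag{5}$$

*Step 5 (summing).* Choose $h$ with $\delta_h\le\min(c_0/2,1)$, and put $\alpha=2^{-H}/30$. If $RD\le k^\alpha$ and $k$ is large, then $\mu_H\le k^{1/4}$. For $y=(1+\varepsilon)\sqrt{k\kappa^\star/2}$ and large $k$, this gives
$$y-2\mu_H\ge(1+\varepsilon/2)\sqrt{k\kappa^\star/2}.$$
Sum (5) over the at most $M^R$ leaves and the advice counted in (2). Using (4), and adding the failure probability of (1),
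$$\mathbb P\bigl(g^T(S)\ge y\bigr)\le e^{-R}+he^{\delta_hR}\bigl(e^{-c_0R}+M^Re^{-3RM}\bigr)\le Ce^{-cR}.\qquad∎$$

### D.3 The two certificates

*Proof of Theorem 4.2.* Condition on the seed. Multiply all candidate scores and handicaps by $Dk$, and put
$$g^t(S)=\sum_{i\in I_t}\bigl(L(\ell_t)-\ell_t(Z_i)\bigr).$$
Then $g^T(S)=k\cdot\mathrm{gap}$, and Proposition D.2 gives part 2.

For part 1, consider any tree as in Proposition D.2, and let $\Gamma=2g^T(S)/\sqrt k$. Hoeffding's inequality and a union bound give $\mathbb P(\Gamma>x)\le M^Re^{-x^2/2}$, so $\mathbb E\Gamma_+^2\le2R\log M+2$. Apply the proposition with $\varepsilon/2$, followed by Cauchy–Schwarz:
$$\mathbb E\Gamma\le(1+\varepsilon/2)\sqrt{2\kappa^\star}+\sqrt{(2R\log M+2)\,Ce^{-cR}} .$$
This is at most $(1+\varepsilon)\sqrt{2\kappa^\star}$ once $R\ge R_0(M,\varepsilon)$.

If $R<R_0$, run $R_0$ copies of the pipeline on independent stores and add their leaf sums. The result is a tree as in Proposition D.2, with $R_0R$ rounds, $R_0k$ terms and greedy capacity $R_0\kappa^\star$. After halving $\alpha$ and enlarging $k_0$, the bound just proved applies to it. It gives
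$$R_0k\,\mathbb E\,\mathrm{gap}\le(1+\varepsilon)R_0\sqrt{k\kappa^\star/2},$$
which is part 1. ∎

**Remark D.3 (Real-valued losses under SCAR).** Part 1 of Theorem 4.2 holds for arbitrary losses in $[0,1]$ if $R\le k^\alpha$ and every round is a SCAR round with $\lambda\le k^{3/4}$.

To see this, take $B=(C_1RM)^6$ and multiply scores and handicaps by $k$. Given $S$ and the past, each difference of handicaps has a logistic density bounded by $\lambda/(4k)$. All margins therefore exceed $B$, except with probability $O(RM^2Bk^{-1/4})$, which is $o(1)$ for small $\alpha$. Now condition on the seed and apply Lemma A.3 to each leaf as in Step 4, with no advice and every pair heavy. This gives the tail bound with an additional $o(1)$, which suffices for the expectation argument above.

## E Sharpness: the stopped-vote construction

*Proof of Theorem 4.3.* Fix a small $\zeta>0$. Write $Pf$ for the population mean of a function $f$, and $P_kf$ for its mean over $Z_1,\dots,Z_k$. Only these $k$ examples are used.

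*Step 1 (quantizers).* Let $X\sim\mathcal N(0,I_M)$. For each size $m\le M$, choose distinct rational vectors $v_1,\dots,v_m\in\mathbb R^M$ whose objective in Definition 3.2 is at least $(1-\zeta)c_m$. Let $J$ be the maximizing index and $w_j=\mathbb E[X\mid J=j]$. Then
$$g_m:=\mathbb E\|w_J\|^2=\mathbb E\langle w_J,X\rangle\ge2\,\mathbb E\bigl[\langle v_J,w_J\rangle-\tfrac12\|v_J\|^2\bigr]\ge2(1-\zeta)c_m .$$
Put $G=\sum_rg_{M_r}$. Then $G\ge2(1-\zeta)\kappa^\star$ and $G=\Theta(R)$.

*Step 2 (the pipeline).* An example is $z=(\xi^1,\dots,\xi^R)$, with independent uniform $\xi^r\in\{\pm1\}^M$. Start with the vote $V_0\equiv0$. Before round $r$, let
$$A_r=\{z:|V_{r-1}(z)|<1\},\qquad p_r=P(A_r).$$
If $p_r<\zeta$, halt and ignore the remaining rounds. Otherwise use the quantizer of size $M_r$, and give candidate $j$ the loss and handicap
$$\ell_j(z)=\tfrac12-\theta\,\mathbf 1_{A_r}(z)\langle v_j,\xi^r\rangle,\qquad b_j=\tfrac\theta2\sqrt{p_r/k}\,\|v_j\|^2 .$$
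Here $\theta>0$ is a fixed small rational, so the resolution depends only on $M$ and $\zeta$. The winner $J_r$ maximizes $\langle v_j,X_r\rangle-\frac12\|v_j\|^2$, where
$$X_r=(kp_r)^{-1/2}\sum_{i\le k}\mathbf 1_{A_r}(Z_i)\,\xi_i^r .$$
When $M=2$, use instead the 0–1 losses $\mathbf 1_{A_r}(z)(1\mp\xi_1^r)/2$ without handicaps. They implement the sign quantizer, for which $g_2=2/\pi$.

In either case, update
$$V_r(z)=V_{r-1}(z)+\mathbf 1_{A_r}(z)\,\frac{\langle w_{J_r},\xi^r\rangle}{\sqrt{Gp_r}} .$$
Let $\tau$ be the number of rounds played and $V=V_\tau$. Put $F=\operatorname{sign}V\in\{\pm1\}$ and deploy the loss $(1-F)/2$. Its gap is $\frac12(P_k-P)F$.

*Step 3 (each round is nearly Gaussian).* The tree contains at most $M^R$ sets $A_r$. By Hoeffding's inequality and $R=o(k)$, with probability $1-o(1)$ they all satisfy $|P_k(A_r)-p_r|\le(R/k)^{1/4}$.

The set $A_r$, and the membership of each $Z_i$ in it, are determined by the first $r-1$ coordinate blocks of the store. The vectors $\xi_i^r$ are independent of those blocks. Condition on the earlier blocks and apply the central limit theorem. Whenever $p_r\ge\zeta$ and the approximation above holds for $A_r$, both $\langle w_{J_r},X_r\rangle$ and $\|w_{J_r}\|^2$ have conditional mean $g_{M_r}+o(1)$, uniformly in $r$.

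The conditional second moment of $X_r$ is always at most $M/\zeta$. This supplies the uniform integrability just used, and bounds the contribution of the exceptional event.

*Step 4 (the vote).* For every fixed transcript, $V_r$ is a martingale under $P$. Hence
$$PV=0,\qquad PV^2=\frac1G\sum_{r\le\tau}\|w_{J_r}\|^2,\qquad P_kV=\frac1{\sqrt{kG}}\sum_{r\le\tau}\langle w_{J_r},X_r\rangle .$$
If the pipeline halts early, then $PV^2\ge1-\zeta$. By Step 3 and orthogonality of bounded martingale differences,
$$PV^2-\frac1G\sum_{r\le\tau}g_{M_r}\to0\quad\text{in }L^1,$$
and the subtracted term equals $1$ when $\tau=R$. Thus $\mathbb E\,PV^2\ge1-\zeta-o(1)$. Using Step 3 again,
$$\mathbb E\,P_kV=\sqrt{G/k}\,\bigl(\mathbb E\,PV^2+o(1)\bigr)\ge(1-\zeta-o(1))\sqrt{G/k}.$$

*Step 5 (rounding the vote).* Each increment is $O((\zeta R)^{-1/2})$, and a vote stops moving once its modulus reaches $1$. So $|V|\le1+o(1)$, and $(F-V)^2\le1-V^2+o(1)$. The quantity $\sigma_T^2=P(F-V)^2$ therefore satisfies $\mathbb E\sigma_T^2\le\zeta+o(1)$.

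Apply Bernstein's inequality and a union bound over the leaves. For every $x>0$, with probability at least $1-e^{-x}$,
$$(P-P_k)(F-V)\le\sigma_T\sqrt{\frac{2(R\log M+x)}k}+O\Bigl(\frac{R\log M+x}{k}\Bigr).$$
The least $x\ge0$ for which this holds has mean at most $1$. By Cauchy–Schwarz,
$$\mathbb E(P-P_k)(F-V)\le\bigl(\sqrt{2\zeta\log M}+o(1)\bigr)\sqrt{R/k}.$$
Combining this with Step 4 and $\kappa^\star\ge R/\pi$,
$$\mathbb E\,\mathrm{gap}=\tfrac12\mathbb E\,P_kV-\tfrac12\mathbb E(P-P_k)(F-V)\ge\bigl(1-O_M(\sqrt\zeta)-o(1)\bigr)\sqrt{\frac{\kappa^\star}{2k}} .$$
Taking $\zeta$ small enough completes the proof. ∎
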